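# Stepwise Tikhonov Regularisation: The Worst-Case Number of Steps under a Restricted Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to absolute constants, the worst-case number of steps that Stepwise Tikhonov Regularisation (STIR) needs to select the support of a sparse vector from noiseless data. Let the vector have $\gamma\ge2$ nonzero elements. Let $\kappa>1$ bound the restricted condition number of the regression matrix $A$, at an order equal to $\gamma$ plus the number of steps. Let $h$ bound the condition number of $AA^\top+\rho I$, where $\rho$ is the regularisation constant. The worst-case number of steps is of order $\gamma h^2\kappa^2$ for general matrices, and of order $\gamma h^2((\kappa-1)/\ln\kappa)^2$ for matrices with unit-norm columns. The upper bounds extend to noisy data and non-sparse vectors. For large $\kappa$, we construct unit-norm tight frames on which STIR, for every $\rho$, makes order $\gamma\kappa^2/\ln^2\kappa$ wrong selections before its first correct one. On the same data, Orthogonal Matching Pursuit finishes within $\gamma+\ln^3\kappa$ steps. A second construction shows that an arbitrarily small restricted isometry constant does not remove the factor $h^2$.**

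***Index Terms*—sparse representations, forward selection, restricted condition number, lower bounds.**

## I. Introduction

Stepwise Tikhonov Regularisation (STIR) was introduced by Delgado, Chen and Middleton [1] to locate the largest elements of an unknown vector in a least squares problem. At each step it adds the variable whose estimate would be largest in magnitude after its inclusion. A variant, STIR-N, first normalises the columns of the regression matrix. An implementation with offline computations appears in [2]. A related rule, which compares least squares coefficients within a short list of candidates, was studied in [3].

Theorem 4 of [1] states that STIR recovers a vector with $\gamma$ nonzero elements in $\gamma$ steps if a coherence-type constant $\tau^{(0)}$ is below $1/(2\gamma+1)$. For a matrix with $m$ rows and at least $2m$ columns, this requires $\gamma<\sqrt{m/2}$ (see Remark 1). The experiments in [1] also record how many steps pass before the whole support has been selected, with wrong selections allowed. We are not aware of a published bound on this number when the conditions of [1] fail.

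For other greedy methods, such bounds are expressed through the restricted condition number $\kappa$. Building on [4], [5], Zhang [6] showed that $\lceil4\gamma\kappa\ln(20\kappa)\rceil$ steps suffice for Orthogonal Matching Pursuit (OMP). An example from [7] gives a barrier linear in $\kappa$ for several greedy methods, as explained in [8]. For sparse least squares approximation, a support of size $O(\gamma\kappa)$ is attainable [8]. Under a small-set expansion hypothesis, no polynomial-time method improves the exponent of $\kappa$ [9]. Iterative hard thresholding is guaranteed a support of size $O(\gamma\kappa^2)$ [10], and this order is tight for that method [11].

The current paper gives matching upper and lower bounds for STIR. They involve one further quantity, a bound $h$ on the condition number of $AA^\top+\rho I$. For noiseless data and $\gamma\ge2$, the worst-case number of steps is of order

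$$\gamma h^2\kappa^2\quad\text{in general},\qquad\gamma h^2\Big(\frac{\kappa-1}{\ln\kappa}\Big)^2\quad\text{for unit-norm columns}.$$

Thus the guarantee of [1] extends well beyond sparsity $\sqrt m$ if extra steps are allowed. However, no choice of $\rho$ gives STIR or STIR-N the nearly linear dependence on $\kappa$ that OMP has.

The main part of the work is the second formula. Its upper bound rests on a determinant inequality, which shows that normalised columns cannot all lie too close to the span of their predecessors. Its lower bound uses a triangular Toeplitz matrix that attains this inequality up to a constant and forces STIR to visit the columns in the worst order. The general device of many decoy columns, each weakly correlated with the data, is familiar from [7], [8], [11].

Section II states the problem, and Section III rewrites STIR as a selection rule on whitened data. Section V gives the lower bounds that match the upper bounds of Section IV. Section VI concludes. The longer proofs are collected in Appendix A.

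*Notation and basic definitions:* The columns of $A$ are $a_i$, and $A_{\mathcal S}$ is the submatrix with columns in $\mathcal S$. The vector $u_{\mathcal S}$ agrees with $u$ on $\mathcal S$ and is zero elsewhere. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_0$ for the number of nonzero elements of $x$, and $\mathbf 1$ for a vector of ones. The extreme singular values of $A$ are $\sigma_{min}$ and $\sigma_{max}$. A tight frame is a matrix for which $AA^\top$ is a positive multiple of $I$. For $\kappa>1$ we put
$$\mathcal L(\kappa)=\frac{\kappa-1}{\ln\kappa},\qquad\text{so that}\quad1\le\mathcal L(\kappa)\le\kappa.$$

## II. Problem formulation

The data are a matrix $A\in\mathbb R^{m\times n}$ and a vector
$$y=Au+\eta,\tag{1}$$
where $u$ is unknown and $\eta$ is noise. Fix $\rho>0$. For a set $\mathcal S$ such that $A_{\mathcal S}$ has full column rank, let $x^{\mathcal S}$ be the unique minimiser of
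$$\|y-Ax\|^2+\rho\sum_{i\notin\mathcal S}x_i^2.\tag{2}$$
STIR starts from $\mathcal S^{(0)}=\emptyset$ and sets $\mathcal S^{(k+1)}=\mathcal S^{(k)}\cup\{\ell\}$, where
$$\ell\in\arg\max_{i\notin\mathcal S^{(k)}}\big|x_i^{\mathcal S^{(k)}\cup\{i\}}\big|.\tag{3}$$
Table II of [1] evaluates (3) by rank-one updates. Our results hold however ties are broken.

If $\eta=0$ and $\mathcal S$ contains the support of $u$, then $x^{\mathcal S}=u$. We ask how many steps are needed to reach such a set.

*Definition 1:* The matrix $A$ is *$(s,\kappa)$-conditioned*, with lower constant $\lambda>0$, if $s\le n$ and
$$\lambda\|x\|^2\le\|Ax\|^2\le\kappa\lambda\|x\|^2\quad\text{whenever }\|x\|_0\le s.\tag{4}$$
□

The regularisation constant enters through the number $h(\rho)$, defined as the ratio of the largest to the smallest eigenvalue of $AA^\top+\rho I$. It is non-increasing in $\rho$ and satisfies
$$1\le h(\rho)\le1+\sigma_{max}^2/\rho.$$
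For a tight frame, $h(\rho)=1$ for every $\rho$.

Statements about unit-norm columns describe STIR-N, with $\kappa$ and $h(\rho)$ computed after normalisation. For comparison, OMP adds an index that maximises $|a_i^\top r|$, where $r$ is the least squares residual of $y$ on the columns selected so far.

## III. STIR as a selection rule on whitened data

This section gives the description of STIR that is used in all the proofs. For a matrix $B$ with columns $b_i$, let $\Pi_{\mathcal S}$ be the orthogonal projection onto the orthogonal complement of the range of $B_{\mathcal S}$. Given a vector $z$, the *score* of $i\notin\mathcal S$ is
$$\psi_i=\frac{|b_i^\top\Pi_{\mathcal S}z|}{\|\Pi_{\mathcal S}b_i\|^2}.\tag{5}$$
By *the rule on $(B,z)$* we mean forward selection of an index with the largest score.

*Lemma 1:* Let
$$Q=(\sigma_{max}^2+\rho)^{1/2}(AA^\top+\rho I)^{-1/2},\qquad B=QA,\qquad z=Qy.\tag{6}$$
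Then $I\preceq Q^2\preceq h(\rho)I$. If $A_{\mathcal S\cup\{i\}}$ has full column rank, then $|x_i^{\mathcal S\cup\{i\}}|=\psi_i$. Hence STIR is the rule on $(B,z)$. □

*Proof:* See Appendix A. ■

The identity behind Lemma 1 is standard in ridge regression. Whitening of this kind is studied in [12] as a preconditioner for sparse regression. In [13] it is shown to change restricted isometry constants little when $AA^\top$ is close to a multiple of $I$.

For a tight frame we have $Q=I$. In that case the selections do not depend on $\rho$, even if $\rho$ is changed between steps.

*Remark 1:* The matrix $Z^{(0)}=(\rho^{-1}A^\top A+I)^{-1}$ of [1] satisfies
$$I-Z^{(0)}=A^\top(AA^\top+\rho I)^{-1}A,$$
which is a multiple of $B^\top B$. Therefore $\tau^{(0)}=\max_{i\ne j}|b_i^\top b_j|/\|b_j\|^2$, and this is at least the mutual coherence of $B$. By the Welch bound [14], that coherence is at least $\sqrt{(n-m)/(m(n-1))}$. For $n\ge2m$, the condition of [1, Theorem 4] thus forces $\gamma<\sqrt{m/2}$. □

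## IV. Recovery conditions

The following theorem replaces the conditions on $\tau^{(k)}$ in [1] by (4). The vector $u$ need not be sparse.

*Theorem 1:* Let $\kappa>1$, let $A$ be $(N+p,\kappa)$-conditioned with lower constant $\lambda$, and let $h=h(\rho)$. Let $y$ be given by (1), let $T$ index $p$ elements of $u$ of largest magnitude, and put $\xi=A(u-u_T)+\eta$. Suppose that one of the following holds:

(a) $N>108\,p\,h^2\kappa^2$;

(b) the columns of $A$ have unit norm and $N>160\,p\,h^2\mathcal L(\kappa)^2$.

Then the set selected by STIR in $N$ steps satisfies
$$\|u_{T\setminus\mathcal S^{(N)}}\|\le3\sqrt{h/\lambda}\;\|\xi\|.\tag{7}$$
□

*Proof:* See Appendix A. ■

In particular, each of the $p$ largest elements is selected if its magnitude exceeds the right-hand side of (7). If $\|u\|_0\le p$ and $\eta=0$, then STIR returns $u$ exactly.

*Remark 2:* Let $n\ge2m$ and let $A$ have independent standard Gaussian entries. With high probability, $\sigma_{max}/\sigma_{min}$ is bounded by an absolute constant. Also with high probability, $A$ is $(s,2)$-conditioned once $m$ exceeds a constant multiple of $s\ln(en/s)$. Both facts can be found in [15, Ch. 9]. By Theorem 1, order $\gamma\ln(en/\gamma)$ such measurements allow STIR to recover every vector with $\gamma$ nonzero elements from noiseless data in $O(\gamma)$ steps, for every $\rho$. □

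## V. Worst-case regression matrices

We now show that both step counts in Theorem 1 have the correct order.

### A. The lower bound

*Theorem 2:* There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $\gamma\ge2$ and $s\ge1$ be integers, let $\kappa>1$ and $\omega\ge h_0\ge1$, and suppose that $h_0\kappa\ge C$.

For each of the two statements below there are an $(s,\kappa)$-conditioned matrix $A$, with $n>m$ and $\sigma_{max}^2/\sigma_{min}^2=\omega$, and a vector $u\in\{0,1\}^n$ with $\|u\|_0=\gamma$, such that the statement holds for $y=Au$ and for every $\rho>0$ with $h(\rho)\ge h_0$.

(a) The first $\lceil c\gamma h_0^2\kappa^2\rceil$ indices selected by STIR lie outside the support of $u$.

(b) The columns of $A$ have unit norm, and the first $\lceil c\gamma h_0^2\mathcal L(\kappa)^2\rceil$ indices selected by STIR lie outside the support of $u$. On the same data, OMP selects the whole support within $\gamma+\ln^3\kappa$ steps. □

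*Proof:* See Appendix A. ■

To combine the two theorems, let $N^\star(\gamma,\kappa,h_0)$ be the least $N$ with the following property. For every $(N+\gamma,\kappa)$-conditioned $A$, every $\rho$ with $h(\rho)\le h_0$, and every $u$ with $\|u\|_0\le\gamma$, STIR selects the whole support of $u$ from $y=Au$ within $N$ steps. Define $N^\star_{unit}$ in the same way for matrices with unit-norm columns.

*Corollary 1:* For all $\gamma\ge2$, $\kappa>1$ and $h_0\ge1$,
$$N^\star=\Theta\big(\gamma h_0^2\kappa^2\big),\qquad N^\star_{unit}=\Theta\Big(\gamma h_0^2\Big(\frac{\kappa-1}{\ln\kappa}\Big)^2\Big),\tag{8}$$
where the implied constants are absolute. □

*Proof:* The upper bounds follow from Theorem 1 with $p=\gamma$ and $\xi=0$. If $h_0\kappa\ge C$, apply Theorem 2 with $s=N^\star+\gamma$ and $\omega=2h_0-1$. The choice $\rho=\sigma_{min}^2$ gives $h(\rho)=h_0$, and the lower bounds follow. If $h_0\kappa<C$, they follow because $\gamma$ indices cannot be selected in fewer than $\gamma$ steps. ■

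The next two subsections describe the ingredients of Theorem 2.

### B. Decoy systems

We need many columns that keep a high score while explaining little of the data.

*Definition 2:* Let $D\in\mathbb R^{n_0\times n_0}$ be invertible and let $\beta\in\mathbb R^{n_0}$. The pair $(D,\beta)$ is a *decoy system* of size $n_0$ if the rule on $(D,\beta)$ has largest score at least $1$ at each of its $n_0$ steps, however ties are broken. □

For any $\delta>0$, the pair $(\sqrt\delta I_N,\sqrt\delta\,\mathbf 1)$ is a decoy system with $\|\beta\|^2=N\delta$. This suffices when short columns are allowed. Columns of unit norm must instead become short, one at a time, as their predecessors are projected out.

The proof of Theorem 1(b) indicates what an extremal example should look like. The Gram–Schmidt lengths of the columns should be nearly equal. A fraction of about $1/\ln\kappa$ of the eigenvalues of their Gram matrix should lie at the top of the spectrum, and the rest at the bottom. Szegő's theory of Toeplitz forms [16] suggests a triangular Toeplitz matrix whose symbol has no zeros in the unit disc and has this two-level modulus on the circle. The next lemma provides such a symbol. Its third property will force the order of selection.

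*Lemma 2:* For every sufficiently large integer $L$ there is a real polynomial $f(\zeta)=\sum_{j=0}^Jf_j\zeta^j$, with $J=4L^3$ and $f_0=1$, such that

1. $1/3\le|f(\zeta)|\le e^{\pi L}$ for $|\zeta|\le1$;
2. $\sum_{j=0}^Jf_j^2\ge e^{2\pi L-26}/L$;
3. $\big|\sum_{j=0}^qf_j\big|<\sum_{j=0}^qf_j^2$ for $1\le q\le J$. □

Put $\delta=1/\sum_jf_j^2\le1$. Parseval's identity and properties 1 and 2 give
$$e^{-2\pi L}\le\delta\le Le^{26-2\pi L}.\tag{9}$$

*Lemma 3:* Let $L$, $J$ and $\delta$ be as above. For every $N\ge J$ there is a decoy system $(D,\beta)$ of size $N+J$ such that the columns of $D$ have unit norm, the eigenvalues of $D^\top D$ lie in $[\delta/36,\,4e^{2\pi L}\delta]$, and $\|\beta\|^2=N\delta+4J$. □

### C. Prescribing the whitening matrix

The matrix $Q$ depends on all columns of $A$, including those that are never selected. Extra columns can therefore be used to control it.

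*Lemma 4:* Let $A_0\in\mathbb R^{m_0\times m_0}$. Suppose that the eigenvalues of $A_0^\top A_0$ lie in $[\lambda_-,\lambda_+]$, where $0<\lambda_-\le1\le\lambda_+$ and $\lambda_+/\lambda_-<\kappa$. Let $P\ne0$ be an orthogonal projection in $\mathbb R^{m_0}$, and let $\omega\ge1$, $s\ge1$ and $\varepsilon\in(0,1)$. Regard $\mathbb R^{m_0}$ as a subspace of $\mathbb R^m$, and extend $P$ by zero.

For some $n>m>m_0$ there is an $(s,\kappa)$-conditioned matrix $A=[A_0\ \ A_1]\in\mathbb R^{m\times n}$ such that

1. each column of $A_1$ has unit norm, and its projection onto $\mathbb R^{m_0}$ has norm at most $\varepsilon$;
2. $AA^\top=\sigma^2\big(I-(1-1/\omega)P\big)$ for some $\sigma>0$. □

For this matrix, $\sigma_{max}^2/\sigma_{min}^2=\omega$ and
$$Q^2=I+(h(\rho)-1)P,\qquad h(\rho)\le\omega.\tag{10}$$

### D. Comparison with OMP and the choice of $\rho$

Take $\omega=h_0=1$ and $\kappa\ge C$ in Theorem 2(b). The matrix is then a unit-norm tight frame. For every $\rho$, both STIR and STIR-N make order $\gamma\kappa^2/\ln^2\kappa$ wrong selections on it, while OMP makes at most $\ln^3\kappa$.

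The interval $\sigma_{min}^2\le\rho\le\sigma_{max}^2$ is suggested in [1] on experimental grounds. At its upper end $h(\rho)\le2$, so whitening costs at most a constant factor in Theorem 1. Smaller values can be much worse. Given $\theta\ge2C$ and $\omega\ge\theta$, every $\rho\le\sigma_{max}^2/\theta$ has $h(\rho)\ge(1+\theta)/2$. Theorem 2(b), with any $\kappa\in(1,2)$, then gives a matrix on which all these values of $\rho$ lead to at least $c\gamma\theta^2/4$ wrong selections. This matrix has restricted isometry constant at most $\kappa-1$ at any prescribed order, and OMP needs exactly $\gamma$ steps on the same data.

*Remark 3:* The matrices in Theorem 2 have more columns than rows, and we have not tried to minimise their dimensions. If $A$ has full column rank, then $B^\top B$ has condition number at most $1+\rho/\sigma_{min}^2$. In that case a small $\rho$ removes the effect of poor conditioning on noiseless data. Our lower bounds therefore make no claim about the overdetermined HIV data of [1]. □

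## VI. Conclusions

For noiseless data and at least two nonzero elements, we have found the order of the worst-case number of STIR steps in terms of the sparsity, the restricted condition number and the conditioning of $AA^\top+\rho I$. Allowing extra steps takes STIR beyond the range covered by the conditions of [1]. The cost is quadratic in both condition numbers. For a given large $\kappa$, unit-norm columns save a factor of order $\ln^2\kappa$ and no more.

The sharp constants in (8), and the smallest dimensions in which the lower bounds occur, remain open.

## Appendix A
## Technical details

We first prove Lemma 1 and an auxiliary inequality, Lemma 5, and then deduce Theorem 1. The proofs of Lemmas 2–4 follow, and they are assembled in the proof of Theorem 2.

***Proof of Lemma 1:*** The bounds on $Q^2$ are immediate. Let $U=\mathcal S\cup\{i\}$, and minimise
$$\|y-Aw-Av\|^2+\rho\|v\|^2$$
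over $w$ supported on $U$ and $v\in\mathbb R^n$. A minimiser has $v_U=0$, since otherwise moving $v_U$ into $w$ lowers the cost. So this problem is equivalent to (2) for the set $U$, and the optimal $w$ agrees with $x^U$ on $U$.

Minimising over $v$ first leaves
$$\rho\,(y-Aw)^\top(AA^\top+\rho I)^{-1}(y-Aw),$$
which is a positive multiple of $\|z-Bw\|^2$. Minimising $\|z-Bw\|^2$ over the elements of $w$ in $\mathcal S$ leaves $\|\Pi_{\mathcal S}z-w_i\Pi_{\mathcal S}b_i\|^2$. Hence $w_i=b_i^\top\Pi_{\mathcal S}z/\|\Pi_{\mathcal S}b_i\|^2$. ■

*Lemma 5:* Let $v_1,\dots,v_q>0$. Put $V_i=v_1+\dots+v_i$, $V_0=0$ and $R_i=v_1^2+\dots+v_i^2$. Then
$$X:=\sum_{i=1}^q\frac{V_i^2-V_{i-1}^2}{R_i}\le6q.$$
□

***Proof of Lemma 5:*** Put $\zeta_i=v_iV_{i-1}/R_i$. Summation by parts gives
$$X=\frac{V_q^2}{R_q}+\sum_{i=2}^q\frac{V_{i-1}^2v_i^2}{R_{i-1}R_i}\ge\sum_{i=1}^q\zeta_i^2.$$
Expanding the numerators in the definition of $X$, and using $2\zeta\le\zeta^2/2+2$, gives
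$$X=\sum_{i=1}^q\Big(2\zeta_i+\frac{v_i^2}{R_i}\Big)\le\frac X2+3q.$$
■

***Proof of Theorem 1:*** Suppose that (7) fails. Write
$$\Pi_k=\Pi_{\mathcal S^{(k)}},\qquad r_k=\Pi_kz,\qquad E_k=\|r_k\|^2,\qquad w_k=u_{T\setminus\mathcal S^{(k)}}.$$
For $0\le k<N$, let $\ell_k$ be the index added to $\mathcal S^{(k)}$, let $\psi^{(k)}$ be its score, and let $d_k=\|\Pi_kb_{\ell_k}\|^2$. By (5),
$$E_k-E_{k+1}=(\psi^{(k)})^2d_k.\tag{11}$$
We bound $\sum_kd_k$ from above and from below.

Since $\|w_k\|\ge\|w_N\|$ and (7) fails,
$$\|Q\xi\|\le\sqrt h\,\|\xi\|<\tfrac13\sqrt\lambda\,\|w_k\|.$$
We have $r_k=\Pi_kBw_k+\Pi_kQ\xi$. The first term equals $QA(w_k-x)$ for some $x$ supported on $\mathcal S^{(k)}$, so by (4) its norm is at least $\sqrt\lambda\|w_k\|$. Therefore
$$\|r_k\|\ge\tfrac23\sqrt\lambda\,\|w_k\|>2\|Q\xi\|.\tag{12}$$
It follows that $r_k^\top Bw_k=E_k-r_k^\top Q\xi\ge E_k/2$.

Let $\bar a=\max_i\|a_i\|^2$. Every unselected index $i$ satisfies
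$$|b_i^\top r_k|\le\psi^{(k)}\|\Pi_kb_i\|^2\le\psi^{(k)}h\bar a.$$
Hence $E_k/2\le\psi^{(k)}h\bar a\|w_k\|_1$. This is the analogue for STIR of the one-step estimate used for OMP in [5], [6]. With (11), it yields
$$d_k\le4h^2\bar a^2\,\|w_k\|_1^2\,\frac{E_k-E_{k+1}}{E_k^2}.\tag{13}$$

The supports of the $w_k$ are nested. We can thus list the nonzero magnitudes in $u_T$ as $v_1,\dots,v_q$, with $q\le p$, so that those in $w_k$ are $v_1,\dots,v_{j(k)}$. In the notation of Lemma 5,
$$\|w_k\|_1^2=\sum_{i\le j(k)}(V_i^2-V_{i-1}^2).$$
If $j(k)\ge i$, then $E_k\ge\frac49\lambda R_i$ by (12). The intervals $(E_{k+1},E_k)$ are disjoint, so
$$\sum_{k:\,j(k)\ge i}\frac{E_k-E_{k+1}}{E_k^2}\le\int_0^\infty\frac{dE}{\max\{E,\frac49\lambda R_i\}^2}=\frac9{2\lambda R_i}.$$
Summing (13), exchanging the sums over $k$ and $i$, and applying Lemma 5, we obtain
$$\sum_{k<N}d_k\le108\,p\,h^2\bar a^2/\lambda.\tag{14}$$

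Let $\bar d_k$ be the squared distance from $a_{\ell_k}$ to the range of $A_{\mathcal S^{(k)}}$. Then $d_k\ge\bar d_k$ because $Q^2\succeq I$. By (4), $\bar d_k\ge\lambda$ and $\bar a\le\kappa\lambda$. So (14) gives $N\le108ph^2\kappa^2$, which contradicts (a).

Now assume (b), so that $\bar a=1$, and write $\mathcal L=\mathcal L(\kappa)$. The Gram matrix $G$ of the $N$ selected columns of $A$ has determinant $\prod_k\bar d_k$. Its eigenvalues have mean $1$ and lie in $[\lambda,\kappa\lambda]$. On this interval, concavity of the logarithm gives
$$\ln\mu\ge\ln\lambda+(\mu/\lambda-1)/\mathcal L.$$
This is the usual chord bound behind reverse arithmetic–geometric mean inequalities. Averaging it over the eigenvalues gives
$$\frac1N\sum_{k<N}\bar d_k\ge(\det G)^{1/N}\ge\lambda\exp\Big(\frac{1/\lambda-1}{\mathcal L}\Big).\tag{15}$$
Put $t=1/(\lambda\mathcal L)$. Since $t^2e^{-t}\le4e^{-2}$ and $\mathcal L\ge1$, equations (14) and (15) imply
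$$N\le108\,p\,h^2\mathcal L^2\,t^2e^{-t}e^{1/\mathcal L}\le\frac{432}{e}\,p\,h^2\mathcal L^2<160\,p\,h^2\mathcal L^2.$$
This contradicts (b). ■

***Proof of Lemma 2:*** For $|\zeta|<1$ define
$$g(\zeta)=\sum_{j\ge1}\frac{2L\sin(j/L)}{j}\,\zeta^j.$$
Let $U$ be the Poisson integral of the indicator function of the arc $\{e^{it}:|t|\le1/L\}$. Comparing Fourier coefficients gives
$$\operatorname{Re}g=\pi L\,U-1,\qquad0\le U\le1.$$
Hence $e^{-1}\le|e^{g}|\le e^{\pi L-1}$ in the open disc.

Put $r=1-L^{-2}$ and expand $e^{g(r\zeta)}=\sum_{j\ge0}f_j\zeta^j$. The coefficients are real and $f_0=1$. Let $f$ be the truncation at degree $J=4L^3$. Cauchy's estimate gives $|f_j|\le e^{\pi L}r^j$. On the closed disc, the truncation error is therefore at most
$$\frac{e^{\pi L}r^J}{1-r}\le L^2e^{(\pi-4)L},$$
which tends to zero. Since $e^{-1}>1/3$, property 1 holds for large $L$.

For $0<|x|\le\pi$, the Poisson kernel satisfies
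$$\frac{1-r^2}{(1-r)^2+4r\sin^2(x/2)}\le\frac{\pi^2(1-r^2)}{4rx^2}.$$
Thus, for $|t|\le1/(2L)$,
$$1-U(re^{it})\le\frac1\pi\int_{1/(2L)}^\infty\frac{\pi^2(1-r^2)}{4rx^2}\,dx\le\frac\pi{rL}.$$
For large $L$ this gives $\operatorname{Re}g(re^{it})\ge\pi L-11$, and so $|f(e^{it})|\ge e^{\pi L-12}$ for these $t$. By Parseval's identity,
$$\sum_{j=0}^Jf_j^2\ge\frac{e^{2\pi L-24}}{2\pi L}.$$
Property 2 follows because $2\pi<e^2$.

For $1\le j\le L$ and $L\ge10$, the coefficient of $\zeta^j$ in $g(r\zeta)$ is at least $2\sin(1)(1-1/L)\ge3/2$. So all terms of the exponential series contribute non-negatively to $f_1,\dots,f_L$. The linear term gives $f_j\ge3/2$ for $1\le j\le L$, which proves property 3 for $q\le L$.

The cubic term gives $f_L\ge\frac16\binom{L-1}2$, so $f_L^2>J+1$ for large $L$. For $L<q\le J$ we then have $\sum_{j\le q}f_j^2>q+1$. The Cauchy–Schwarz inequality gives
$$\Big|\sum_{j\le q}f_j\Big|\le\sqrt{q+1}\,\Big(\sum_{j\le q}f_j^2\Big)^{1/2}<\sum_{j\le q}f_j^2.$$
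■

***Proof of Lemma 3:*** From now on, set $f_j=0$ for $j<0$ and for $j>J$. Put
$$\Gamma_q=\sum_{j\le q}f_j,\qquad\Omega_q=\sum_{j\le q}f_j^2.$$
Then $\Gamma_0=\Omega_0=1$, $|\Gamma_q|<\Omega_q$ for all $q\ge1$, and $\delta\Omega_q=1$ for $q\ge J$.

Let $F$ be the $N\times N$ matrix with $F_{i,j}=f_{j-i}$. Column $j$ of $\sqrt\delta F$ has squared norm $\delta\Omega_{j-1}$, which equals $1$ for $j>J$. For $j\le J$, put $\alpha_j=(1-\delta\Omega_{j-1})^{1/2}\in[0,1)$. Let $H$ be the $J\times N$ matrix with $H_{j,j}=\alpha_j$ and all other elements zero. Define
$$D=\begin{bmatrix}I_J&H\\0&\sqrt\delta F\end{bmatrix}=\begin{bmatrix}I_J&0\\0&\sqrt\delta F\end{bmatrix}\begin{bmatrix}I_J&H\\0&I_N\end{bmatrix},\qquad\beta=\begin{bmatrix}2\cdot\mathbf 1\\\sqrt\delta\,\mathbf 1\end{bmatrix}.\tag{16}$$
The columns of $D$ have unit norm, and $\|\beta\|^2=4J+N\delta$.

We have $F=f(\Delta)$, where $\Delta$ is the nilpotent shift matrix. Von Neumann's inequality states that $\|\varphi(\Delta)\|\le\max_{|\zeta|\le1}|\varphi(\zeta)|$ if $\|\Delta\|\le1$ and $\varphi$ is analytic near the closed unit disc. Applied to $f$ and $1/f$, it places the singular values of $F$ in $[1/3,e^{\pi L}]$.

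By (9) and $\delta\le1$, the first factor in (16) has singular values in $[\sqrt\delta/3,\,e^{\pi L}\sqrt\delta]$. The second factor and its inverse have norm at most $2$. This proves the eigenvalue bounds.

Call the first $J$ columns of $D$ *helpers* and the remaining $N$ columns *chain columns*. Helper $j$ belongs to chain column $j$. While only helpers have been selected, the scores are as follows.

- An unselected helper has score $2$.
- A chain column $j$ whose helper is unselected is unchanged by the projection. Its score is
$$|2\alpha_j+\delta\Gamma_{j-1}|\le2\alpha_j+1-\alpha_j^2<2.\tag{17}$$
- Any other chain column $j$ has score $|\Gamma_{j-1}|/\Omega_{j-1}\le1$.

So all helpers are selected first, each with score $2$.

Next, suppose that the helpers and chain columns $1,\dots,k-1$ have been selected. They span the first $J+k-1$ coordinates. Chain column $j\ge k$ then has score $|\Gamma_{j-k}|/\Omega_{j-k}$. This equals $1$ for $j=k$ and is smaller for $j>k$. By induction, the chain columns are selected in order, each with score $1$. ■

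***Proof of Lemma 4:*** We use the following known fact [17], [18]. If $m$ is a power of $4$, then $\mathbb R^m$ has $m/2+1$ orthonormal bases such that any two vectors from different bases have inner product $\pm m^{-1/2}$.

Fix an integer $R\ge2\omega\lambda_+$, and let $m$ be a large power of $4$. Choose $\sigma^2$ so that
$$K=\sigma^2\big(I-(1-1/\omega)P\big)-A_0A_0^\top$$
has trace $Rm$. Then $\sigma^2\ge R$, and $\sigma^2\to R$ as $m\to\infty$. It follows that $0\preceq K\preceq\sigma^2I$. Moreover, $K$ acts as $\sigma^2I$ on the orthogonal complement of $\mathbb R^{m_0}$.

Take an orthonormal eigenbasis of $K$ whose first $m_0$ vectors span $\mathbb R^{m_0}$. Rotate the family of bases above so that one of them is this eigenbasis. Let the columns of $\Phi$ be the vectors of $R$ of the other bases, and set
$$A_1=R^{-1/2}K^{1/2}\Phi.$$
Since $\Phi\Phi^\top=RI$, we have $A_1A_1^\top=K$, which gives property 2.

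In the eigenbasis, every element of $\Phi$ is $\pm m^{-1/2}$. So each column of $A_1$ has squared norm $\operatorname{tr}K/(Rm)=1$. Its projection onto $\mathbb R^{m_0}$ has squared norm at most $\sigma^2m_0/(Rm)$. This gives property 1 for large $m$.

Two distinct columns of $A_1$ have inner product at most $(\sigma^2/R)(m^{-1/2}+m_0/m)$ in magnitude. Hence the elements of
$$A^\top A-\operatorname{diag}(A_0^\top A_0,\,I)$$
tend to zero uniformly as $m\to\infty$. The block diagonal matrix has its spectrum in $[\lambda_-,\lambda_+]$. Since $s$ is fixed and $\lambda_+/\lambda_-<\kappa$, the matrix $A$ is $(s,\kappa)$-conditioned for large $m$. ■

***Proof of Theorem 2:*** In each case below we specify an invertible matrix $A_0$, a projection $P$, and a set $T$ of $\gamma$ columns of $A_0$. We take $A$ from Lemma 4 and let $u$ be the indicator vector of $T$. Write $h=h(\rho)$, so that $h_0\le h\le\omega$.

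We first check that the columns of $A_1$ can be ignored when $\varepsilon$ is small. Suppose that only columns of $A_0$ have been selected. Then the rank condition of Lemma 1 holds for every candidate. By (10), each column of $A_1$ has STIR score at most
$$\omega\varepsilon\|y\|/(1-\varepsilon^2).$$
At all steps considered below, the largest score in $A_0$ has a positive lower bound that is independent of $\varepsilon$ and $\rho$. So STIR selects no column of $A_1$ during these steps.

For OMP, suppose in addition that part of $T$ is unselected. The residual $r$ lies in $\mathbb R^{m_0}$ and has norm at least $\sigma_{min}(A_0)$. Since $\sum_{i\in T}a_i^\top r=y^\top r=\|r\|^2$, we have
$$\max_{i\in T}a_i^\top r\ge\|r\|^2/\gamma.\tag{18}$$
Columns of $A_1$ have correlation at most $\varepsilon\|r\|$ with $r$. OMP therefore ignores them if $\varepsilon<\sigma_{min}(A_0)/\gamma$.

Let $\kappa_0$ be a sufficiently large absolute constant, and put $C=72\kappa_0$.

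*Case 1: $\kappa\ge\kappa_0$.* For statement (a), put $J=0$ and $\delta=17/\kappa$. For statement (b), let $L$ be the largest integer with $1152\,e^{2\pi L}<\kappa$, and take $J$ and $\delta$ from Lemma 3. In the latter case $J\le\ln^3\kappa$, and (9) shows that $1/\delta$ is at least a constant multiple of $\kappa/\ln\kappa$. For both statements, a large $\kappa_0$ ensures that
$$32\,\delta(J+1)<1.\tag{19}$$
Put
$$N=\Big\lceil\frac{\gamma h_0^2}{16\delta^2}\Big\rceil.\tag{20}$$
This has the order claimed in the theorem, and $N\ge J$ by (19).

For (a), let $(D,\beta)=(\sqrt\delta I_N,\sqrt\delta\,\mathbf 1)$. For (b), take $(D,\beta)$ from (16). In both cases $\|\beta\|^2=N\delta+4J$. By (19), $\delta+4J<1/(8\delta)$. Since $\gamma\ge2$, we obtain
$$\frac{\gamma h_0^2}{16\delta}\le\|\beta\|^2<\frac{\gamma h_0^2}{8\delta}.\tag{21}$$

Form the orthogonal sum $\mathbb R^{m_0}=\mathbb R^{N+J}\oplus\mathbb Re_0\oplus V$, where $e_0$ is a unit vector and $\dim V=\gamma-1$. Let $P$ be the projection onto $V$. Let $\nu_1,\dots,\nu_\gamma\in V$ be unit vectors forming a regular simplex with sum zero. Define
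$$v=\frac1{\sqrt2}\Big(\frac\beta{\|\beta\|}+e_0\Big),\qquad t_i=\sqrt{\delta/\gamma}\;v+\sqrt{1-\delta/\gamma}\;\nu_i.$$
The columns of $A_0$ are those of $D$ together with the unit vectors $t_1,\dots,t_\gamma$. The latter form the set $T$, so $y=\sqrt{\delta\gamma}\,v$.

We check the hypothesis of Lemma 4. The Gram matrix of the $t_i$ has eigenvalues $\delta$ and $(\gamma-\delta)/(\gamma-1)\in[1,2]$. For $x\in\mathbb R^{N+J}$ and $x'\in\mathbb Rv\oplus V$ we have $|x^\top x'|\le\|x\|\|x'\|/\sqrt2$. Hence
$$\tfrac14(\|x\|^2+\|x'\|^2)\le\|x+x'\|^2\le2(\|x\|^2+\|x'\|^2).$$
So the eigenvalues of $A_0^\top A_0$ lie in $[\delta/4,\,4]$ for (a), and in $[\delta/144,\,8e^{2\pi L}\delta]$ for (b). Each interval contains $1$, and the ratio of its endpoints is below $\kappa$.

We now follow STIR. By (10), $Q$ fixes $y$ and the columns of $D$, and it multiplies each $\nu_i$ by $\sqrt h$. Suppose that $\mathcal S$ consists of columns of $D$, and let $\chi=\|\Pi_{\mathcal S}v\|^2\in[1/2,1]$. Every $t_i$ has score
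$$\frac{\delta\chi}{\delta\chi/\gamma+h(1-\delta/\gamma)}\le\frac{2\delta}{h_0}.$$
The scores of the columns of $D$ are their scores for $(D,\beta)$ multiplied by $\sqrt{\delta\gamma/2}\,/\|\beta\|$. By (21), this factor exceeds $2\delta/h_0$. Since $(D,\beta)$ is a decoy system, STIR selects all $N+J$ columns of $D$ before any index of $T$.

It remains to follow OMP in statement (b). Suppose that it has selected some helpers and a proper subset of $T$. Let $\tilde v$ and $\tilde\beta$ be $v$ and $\beta$ with the coordinates of the selected helpers set to zero. After these helpers are projected out, $y$ and the $t_i$ lie in $\mathbb R\tilde v\oplus V$. So the residual has the form $r=\mu\tilde v+r_V$ with $r_V\in V$, and
$$\|r\|^2=y^\top r=\mu\sqrt{\delta\gamma}\,\|\tilde v\|^2.$$
Thus $\mu>0$. Since $\|\tilde v\|^2\ge1/2$, (18) shows that some $t_i$ has correlation at least $\frac\mu2\sqrt{\delta/\gamma}$ with $r$.

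A column $d$ of $D$ has correlation $\mu|d^\top\tilde\beta|/(\sqrt2\|\beta\|)$ with $r$. By (17), a chain column whose helper is unselected has smaller correlation than that helper. For any other chain column $j$, the Cauchy–Schwarz inequality gives
$$|d^\top\tilde\beta|=\delta|\Gamma_{j-1}|\le\sqrt{\delta(J+1)}.$$
By (21) and (19), its correlation is at most
$$\mu\sqrt{\delta/\gamma}\,\sqrt{8\delta(J+1)}<\frac\mu2\sqrt{\delta/\gamma}.$$
So OMP selects only helpers and elements of $T$ until $T$ is complete. This takes at most $\gamma+J\le\gamma+\ln^3\kappa$ steps.

*Case 2: $\kappa<\kappa_0$.* Here $h_0>72$, and one example serves for both statements. Let $N=\lfloor\gamma h_0^2/144\rfloor$ and $A_0=I_{\gamma+N}$. Let $T$ consist of the first $\gamma$ indices and $T'$ of the other $N$. Let $P_V$ be the projection onto the vectors that are supported on $T$ and have sum zero. Define
$$v=\frac{\mathbf 1_T}{\sqrt{2\gamma}}+\frac{\mathbf 1_{T'}}{\sqrt{2N}},\qquad P=P_V+vv^\top.$$
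Since $A_0$ is the identity, OMP selects $T$ in $\gamma$ steps.

By (10), the Gram matrix of $QA_0$ is $I+(h-1)P_V+(h-1)vv^\top$. Suppose that STIR has selected $k<N$ indices, all in $T'$. The Gram matrix of the remaining projected columns is the Schur complement
$$M=I+(h-1)P_V+\theta_kvv^\top,\qquad\theta_k=\frac{h-1}{1+(h-1)k/(2N)}\in[1,h],$$
restricted to the unselected indices. The score of such an index $i$ is $|(Mu)_i|/M_{i,i}$.

For $i\in T$ we have $(Mu)_i=1+\theta_k/2\le3\theta_k/2$ and $M_{i,i}\ge h/2$. The score is therefore at most $3\theta_k/h$. For an unselected $i\in T'$, the score is
$$\frac{(\theta_k/2)\sqrt{\gamma/N}}{1+\theta_k/(2N)}\ge\frac{\theta_k\sqrt{\gamma/N}}{2+h/N}\ge\frac{\sqrt{\gamma/N}}{2+\omega}.$$
The middle expression exceeds $3\theta_k/h$ exactly when $\sqrt{\gamma/N}>6/h+3/N$. This inequality holds because $\sqrt{\gamma/N}\ge12/h$ and $\gamma N>36$.

Hence STIR selects all of $T'$ first. Finally,
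$$N\ge\frac{\gamma h_0^2}{288}\ge\frac{\gamma h_0^2\kappa^2}{288\,\kappa_0^2},$$
and $\kappa\ge\mathcal L(\kappa)$. Both statements follow for a sufficiently small absolute constant $c$. ■

## References

[1] R. A. Delgado, Z. Chen, and R. H. Middleton, "Stepwise Tikhonov regularisation: Application to the prediction of HIV-1 drug resistance," *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, vol. 17, no. 1, 2020.

[2] R. A. Delgado and R. H. Middleton, "Sparse representation using stepwise Tikhonov regularization with offline computations," *IEEE Signal Processing Letters*, vol. 26, no. 6, pp. 873–877, 2019.

[3] S. Chatterjee, D. Sundman, M. Vehkaperä, and M. Skoglund, "Projection-based and look-ahead strategies for atom selection," *IEEE Transactions on Signal Processing*, vol. 60, no. 2, 2012.

[4] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, vol. 24, no. 2, pp. 227–234, 1995.

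[5] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM Journal on Optimization*, vol. 20, pp. 2807–2832, 2010.

[6] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Transactions on Information Theory*, vol. 57, no. 9, pp. 6215–6221, 2011.

[7] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *Conference on Learning Theory*, 2015 (Appendix B of the full version).

[8] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *Journal of Machine Learning Research*, vol. 22, 2021.

[9] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[10] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Advances in Neural Information Processing Systems*, 2014.

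[11] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," in *International Conference on Machine Learning*, 2022, arXiv:2204.08274.

[12] K. Rohe, "A note relating ridge regression and OLS p-values to preconditioned sparse penalized regression," arXiv:1411.7405, 2014.

[13] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," *IEEE Signal Processing Letters*, vol. 18, no. 8, 2011.

[14] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Transactions on Information Theory*, vol. 20, no. 3, pp. 397–399, 1974.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[16] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[17] P. J. Cameron and J. J. Seidel, "Quadratic forms over GF(2)," *Indagationes Mathematicae*, vol. 35, pp. 1–8, 1973.

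[18] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proceedings of the London Mathematical Society*, vol. 75, no. 2, pp. 436–480, 1997.
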